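# Minimum and Random Characteristic Samples of Strict Prefix Deterministic Finite State Transducers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many positive examples are needed to determine a *strict prefix deterministic finite state transducer* (SPDFST). We first show that a characteristic sample of minimum cardinality can be computed in polynomial time. For a strongly connected SPDFST with at least two transitions leaving each state, the minimum is $\max\{2,|F|\}$, where $F$ is the set of final states. We then consider examples generated by random walks on a strongly connected SPDFST with $m$ transitions. If the number of states is bounded and the largest transition probability tends to zero, the required number of long examples has a sharp threshold, which we determine up to $o(m)$. The threshold is at most $m/\mathrm e$, with equality for one state and uniform probabilities. Below it, with high probability, no lengthening of the examples yields a characteristic sample.

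## 1 Introduction

Tanida and Yokomori [11] and Yokomori [14] gave polynomial time algorithms that identify automata with string labels from positive data, provided that the labels begin with distinct symbols. Wakatsuki and Tomita [12] extended this approach to SPDFST's. Their result rests on a *characteristic sample* in the sense of Angluin [3], for which they give the bound of $|Q|^2(|\Sigma|^2+|\Sigma|+1)$ examples. Small characteristic samples of various kinds have since been studied for other classes, such as $\omega$-automata [4] and relational pattern languages [10]. To our knowledge, neither the exact minimum nor the behavior of random samples has been determined for SPDFST's or for the automata of [14].

The question has an unusual feature for these machines. The learner does not see where one label ends and the next begins. It discovers a boundary when two strings start alike and then diverge, and the two remainders may in turn collide with other strings. A few long examples can thus start a chain reaction that exposes every label. We ask how many examples keep this reaction going.

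After characterizing the characteristic samples, we answer the question in two settings. For chosen examples, we express the exact minimum as a minimum flow, for every SPDFST with a nonempty language (Theorem 1). For long random examples, we find a sharp threshold when the target is strongly connected, has boundedly many states, and has small transition probabilities (Theorem 2). With one state, the threshold is the largest expected number of transitions seen exactly once, as the number of independent draws varies. For instance, a one-state SPDFST with $m\ge2$ equally likely transitions is determined by two chosen examples, but it needs $(1/\mathrm e+o(1))m$ random ones even when their length is unrestricted.

A learner that never overgeneralizes can conjecture the target only after seeing a characteristic sample. Our lower bounds therefore apply to all such learners. They do not apply to learners that guess from frequencies and accept a risk of overgeneralizing.

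## 2 Basic Definitions and Notation

We write $\varepsilon$ for the empty string, $\mathrm{lcp}$ for the longest common prefix, and $v^{-1}w$ for the result of removing the prefix $v$ from $w$.

Let $T=(Q,\Sigma,\Delta,\delta,q_0,F)$ be a transducer with a finite set of transitions $\delta\subseteq Q\times\Sigma^+\times\Delta^+\times Q$, and let $m=|\delta|$. The definition in [12] can be restated as follows: $T$ is an *SPDFST* if

- two transitions leaving the same state differ both in their first input symbols and in their first output symbols, and
- no two transitions agree in both their first input symbols and their first output symbols.

We regard a path $w$ as a string over the alphabet $\delta$. Its *label* $\lambda(w)\in\Sigma^*\times\Delta^*$ is the product of the labels of its transitions. A path from $q_0$ to $F$ is *successful*, and $L(T)$ is the set of labels of successful paths. We assume $L(T)\ne\emptyset$. The first condition above gives the following property (cf. [12, Lemma 1]).

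**(P)** If $v$ and $w$ start at the same state, then $\lambda(\mathrm{lcp}(v,w))$ is the componentwise lcp of $\lambda(v)$ and $\lambda(w)$.

By (P) and the second condition, a nonempty path is determined by its label. We therefore identify *examples* with successful paths. A finite set $S$ of examples is a *characteristic sample* if $\lambda(S)\subseteq L(T')$ implies $L(T)\subseteq L(T')$ for every SPDFST $T'$.

Let $d^-(q)$ and $d^+(q)$ be the numbers of transitions entering and leaving $q$. A *sink* is a state with $d^+(q)=0$. We call $T$ *reduced* if every state lies on a successful path, and every state with $d^-(q)>0$ is final or has $d^+(q)\ge2$. After useless states are deleted, a state violating this condition has a single outgoing transition, whose label can be appended to each incoming transition. Repeating these steps reduces any SPDFST in polynomial time. From now on, $T$ is reduced.

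We sometimes write an example $w$ ending at $q$ as $\triangleright w\triangleleft_q$. A *follower* of a symbol is a symbol that comes immediately after it in some example of $S$ written in this way. The *turn graph* $\Gamma_q$ of $S$ is bipartite. On its left are the transitions entering $q$, together with $\triangleright$ if $q=q_0$. On its right are the transitions leaving $q$. Each left vertex is joined to its followers on the right.

## 3 Characteristic Samples of SPDFST's

A set $W\subseteq\delta^+$ is a *strict prefix set* (or *marked*, as in [7]) if its elements have distinct first symbols. A submonoid of $\delta^*$ is *closed* if it is closed under $\mathrm{lcp}$ and under the operation $v^{-1}w$. Let $M=M(S)$ be the least closed submonoid containing $S$.

To *split* two strings $vx,vy$ with longest common prefix $v\ne\varepsilon$ is to replace them by $v,x,y$, dropping empty strings. This is the basic operation of the learners in [11, 12, 14]; see also [13].

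**Lemma 1.** *Repeated splitting of the nonempty examples of $S$ ends with a strict prefix set $W$ of paths such that $M=W^*$. Moreover, if $M=\delta^*$, then $\delta$ is the only strict prefix set $W'$ with $S\subseteq W'^*$.*

*Proof.* Splitting decreases the total length, and it preserves $S\subseteq W^*\subseteq M$. For any strict prefix set $W'$, two products over $W'$ agree factor by factor until one ends or the next factors have different first symbols. Hence $W'^*$ is closed, and both assertions follow. ∎

**Lemma 2.** *$S$ is a characteristic sample iff the following hold.*

- **(C1)** $M=\delta^*$.
- **(C2)** *$\Gamma_q$ is connected for every state $q$ that is not a sink.*
- **(C3)** *Every final state is the end of an example of $S$.*

*Proof.* Assume (C1)–(C3), and let $\lambda(S)\subseteq L(T')$. Call a path of $T$ *realized* if its label is the label of a path of $T'$. If $vx$ and $vy$ are realized and their lcp is $v\neq\varepsilon$, then the corresponding paths of $T'$ begin with the same transition. Applying (P) in both transducers shows that $v,x,y$ are realized. By Lemma 1 and (C1), every $a\in\delta$ is realized by a unique path $a'$ of $T'$.

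By (P) again, the successful path of $T'$ for an example $a_1\cdots a_\ell$ is $a_1'\cdots a_\ell'$. Thus an edge $ab$ of $\Gamma_q$ forces $a'$ to end where $b'$ starts, and an edge $\triangleright b$ forces $b'$ to start at the initial state. By (C2), all these endpoints at a non-sink $q$ coincide in one state of $T'$. By (C3), that state is final if $q$ is. A transition $a$ entering a sink occurs at the end of an example, so $a'$ ends in a final state. If $q_0$ itself is a sink, then $L(T)=\lambda(S)$. Hence $L(T)\subseteq L(T')$.

Conversely, when a condition fails we construct an SPDFST $T'$ with $\lambda(S)\subseteq L(T')\subsetneq L(T)$.

If (C3) fails at $q$, remove $q$ from $F$.

If (C2) fails at $q$, replace $q$ by one copy for each component of $\Gamma_q$, attaching the transitions and $\triangleright$ accordingly. The copies are final if $q$ is. Some left vertex $a$ and some right vertex $b$ lie in different components, and the successful paths containing $ab$ are lost.

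If (C1) fails, take $W\ne\delta$ from Lemma 1 and use its paths as the transitions of $T'$. Each inherits its source and first symbols from a different transition of $T$, so $T'$ is an SPDFST. Choose $a\in\delta-W$ whose source is nearest to $q_0$, and a shortest path $v$ to that source. All transitions of $v$ belong to $W$. Hence either no string of $W^*$ begins with $va$, or all such strings continue with the same transition. Since $T$ is reduced, some successful path beginning with $va$ is lost. ∎

The proof shows that characteristic samples coincide with the tell-tales of [2]. It also applies to the strictly deterministic automata of [14], viewed as SPDFST's that copy their input, since each $T'$ constructed above then copies its input too.

**Lemma 3.** *In a characteristic sample, every transition $a$ not entering a sink has two different followers, at least one of which is a transition.*

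*Proof.* By (C2), some transition $b$ follows $a$. If $b$ were the only follower, then $b\ne a$, and the strict prefix set $(\delta-\{a\})\cup\{ab\}$ would contradict Lemma 1. ∎

## 4 Identifying SPDFST's from Chosen Examples

A *component* is a strongly connected component of $T$. A transition is *inner* if its ends lie in one component, and is a *bridge* otherwise. A component is *cyclic* if it has an inner transition. A state of a cyclic component is *thin* if exactly one inner transition leaves it, and *branching* otherwise.

The *entrances* of a state $q$ are the bridges entering it, and $\triangleright$ if $q=q_0$. Its *exits* are the bridges leaving it, and $\triangleleft_q$ if $q\in F$. A state with an entrance is an *entry state*. Entrances and exits are called *ports*.

A cyclic component is *special* if all its states but one are thin entry states, and the remaining state $q$ is not an entry state, has $d^-(q)=1$, and has exactly two outgoing inner transitions. A cyclic component is *hard* if it has a branching state, all its entry states are thin, and it is not special.

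A *flow* $f$ assigns nonnegative integers to the ports so that the entrances and the exits of each component carry equal totals. Its *value* is $f(\triangleright)$. For an entry state $r$ of a cyclic component $K$, let $\sigma(r)$ be the total on the entrances of $r$ minus

- $1$, if $r=q_0$;
- $2$, if $r\ne q_0$ is branching;
- $1$ plus the number of bridges entering $r$, if $r\ne q_0$ is thin.

Let $\sigma(K)$ be the sum of $\sigma(r)$ over the entry states of $K$.

**Definition 1.** *A flow is* admissible *if the following hold.*

- **(F1)** *Every port carries at least $1$, and every bridge not entering a sink carries at least $2$.*
- **(F2)** *Let $q\ne q_0$ be a non-sink on no cycle. The bridges leaving $q$ carry at least $d^-(q)+d^+(q)-1$ in total. For each exit of $q$, the other exits of $q$ carry at least $d^-(q)$ in total.*
- **(F3)** *The exits of each thin state $q$ carry at least $d^-(q)$ in total.*
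- **(F4)** *Each cyclic component $K$ has $\sigma(K)\ge1$, and $\sigma(K)\ge2$ if $K$ is hard.*

Note that (F1) implies $\sigma(r)\ge0$.

**Lemma 4.** *If $S$ is characteristic, the numbers of examples using the ports form an admissible flow.*

*Proof.* Each example uses at most one entrance and one exit of each component. Condition (F1) follows from Lemmas 2 and 3. The first part of (F2) holds because $\Gamma_q$ is connected and each example supplies at most one of its edges. By Lemma 3, each transition entering $q$ has a follower other than any given one. This gives the second part of (F2), and also (F3).

For (F4), take the suffix of each example from its first inner transition of $K$, if there is one. Call these suffixes *pieces*, counted with multiplicity. Split pieces repeatedly, discarding any result that does not begin with an inner transition of $K$. The final pieces, together with all transitions that are not inner transitions of $K$, form a strict prefix set generating $S$. By Lemma 1, the final pieces are exactly the inner transitions of $K$.

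Define the *excess* as the number of pieces minus the number of their distinct first symbols. Initially it is at most $\sigma(K)$. Indeed, by Lemma 3, each bridge into a thin state is followed at least once by an exit, and a bridge into a branching state has two different followers. If the excess is $0$, no split occurs. Then no inner transition of $K$ is followed by a transition, contrary to Lemma 3. Hence $\sigma(K)\ge1$.

Suppose that the excess is $1$, all entry states of $K$ are thin, and $K$ has a branching state $q$. Call a state *occupied* if a piece starts there, and say that a split occurs at the end state of the common prefix. A split at an occupied thin state leaves the occupied states unchanged and the excess at most $1$. A split at an unoccupied state makes the excess $0$, so it is the last split.

Initially only entry states are occupied, and finally all states of $K$ are. Thus $q$ is the only non-entry state of $K$, the last split is the only one at $q$, and exactly two inner transitions leave $q$. Every occurrence of two consecutive transitions meeting at $q$ must be separated by this split. So only one transition entering $q$ has a neighbor in $\Gamma_q$, and (C2) gives $d^-(q)=1$. Therefore $K$ is special. ∎

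The next lemma packs any number of strings into two.

**Lemma 5.** *Let $X,Y\in\delta^+$ have different first symbols. If a closed submonoid contains*
$$X\,X\,Y\,X\;Z_1X\cdots Z_sX\;U'\quad\text{and}\quad X\,Y\,Y\;Z_1Y\cdots Z_sY\;V',$$
*then it contains $X,Y,Z_1,\dots,Z_s,U',V'$.*

*Proof.* The lcp of the two strings is $X$. After removing $XX$ from the first and $X$ from the second, the lcp is $Y$. After further removing $YX$ and $YY$, it is $Z_1$. Remove $Z_1X$ and $Z_1Y$, and continue. ∎

**Lemma 6.** *From an admissible flow $f$, one can construct a characteristic sample of at most $f(\triangleright)$ examples, in time polynomial in $f(\triangleright)$ and the size of $T$.*

*Proof.* In each component $K$ we construct segments, each consisting of an entrance, an inner path and an exit, so that each port $g$ is used $f(g)$ times. Joining the segments arbitrarily along the bridges gives $f(\triangleright)$ examples, and (C3) holds by (F1). We shall ensure the following.

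1. For each non-sink $q\in K$, the graph $\Gamma_q$ is connected, and each bridge entering $q$ has two different followers.
2. If the suffixes of the examples from their arrival in $K$ belong to $M$, then so do the inner transitions of $K$.

These imply (C1) by induction in topological order. Indeed, once all transitions that can precede a bridge $g$ belong to $M$, so do the suffixes beginning with $g$. Either $g$ enters a sink and is itself such a suffix, or it is the lcp of two of them.

*Components without cycles.* Let $K=\{q\}$. If $q$ is a sink or $q=q_0$, there is only one choice of segments, and it satisfies both requirements.

Otherwise put $d=d^-(q)$. By (F1) and (F2), we can select $2d$ units of exit flow with at most $d$ from any exit. List them grouped by exit, and give the $i$-th and $(d+i)$-th units to the $i$-th entrance. Match the other units arbitrarily. Each entrance now has two different followers.

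Counted with multiplicity, $\Gamma_q$ has at least $d^-(q)+d^+(q)-1$ edges, and it has no isolated vertex. If it is disconnected, it therefore has an edge $ab$ on a cycle, possibly of length two, and an edge $a'b'$ in another connected component. Replace these edges by $ab'$ and $a'b$. This merges the two connected components and does not decrease the number of distinct followers of any entrance. Repeat until $\Gamma_q$ is connected.

*Cyclic components.* By (F3), we can *reserve*, for each transition entering a thin state, one unit of exit flow at that state. For each bridge into a thin state, one example entering by that bridge takes the reserved exit immediately. All other examples arriving in $K$ are *active* and begin with an inner transition. Thus a thin entry state $r$ has $\sigma(r)+1$ active examples. For each bridge into a branching state, we give two of its examples different first transitions.

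Every entrance now has an inner follower. Below, every path of two inner transitions of $K$ will occur in an example, and every exit will be used. Requirement 1 follows, so it remains to meet requirement 2.

An active example *waits* at the state up to which it has been constructed, with its next inner transition prescribed. Initially this is its entry state, and its remaining suffix belongs to $M$. We will choose a state $z$ and two examples $U,V$ waiting there. Each active example will eventually come back to $z$ and then follow a *tail*, which leads to its assigned exit and includes the rest of the example.

Once $z,U,V$ are chosen, exits are assigned as follows. Let $r_1,\dots,r_j$ be the thin states other than $z$ at which examples wait. Choose an inner transition $c_i$ entering $r_i$ and an example $V_i$ waiting at $r_i$, and put $V_0=V$. Give $V_{i-1}$ the exit reserved for $c_i$. Apart from one further assignment in Case 2, match the remaining examples and exit units arbitrarily.

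*Case 1: $K$ has a branching state and is not special.* We first arrange that two examples $U,V$ wait at a branching state $z$ with the same next transition $a$. Below, $a$ and $b$ are distinct inner transitions leaving $z$. By (F4), one of the following applies.

- A branching entry state $z$ has $\sigma(z)\ge1$. If $z=q_0$, start two examples with $a$. Otherwise at least three examples enter at $z$, and we use only $a$ and $b$ as their first transitions. Two of them agree, say on $a$.
- There is a branching entry state $z$, and a thin entry state $r$ has $\sigma(r)\ge1$. Send two examples from $r$ along a common path to $z$. Continue them by $a$ and $b$, where $a$ is the first transition of an example entering at $z$.
- $K$ is hard and $\sigma(K)\ge2$. Then one entry state has three active examples, or two entry states have two each. Send each group along a common path to a branching state $z$. Continue a triple by $a,a,b$, and each pair by $a,b$.

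Each common path is an lcp of strings in $M$, so the remaining suffixes still belong to $M$.

Fix inner paths $\mathrm{pre}(p)$ from $z$ to each $p\in K$ that form a tree, and inner paths $\mathrm{post}(p)$ from $p$ to $z$. Let $Z_1,\dots,Z_s$ list the closed paths $\mathrm{pre}(p)\,cc'\,\mathrm{post}(p')$, where $cc'$ ranges over the inner paths of length two and runs from $p$ to $p'$. Continue $U$ and $V$ as in Lemma 5, where $X$ and $Y$ are closed paths at $z$ beginning with $a$ and $b$, and $U',V'$ are the tails. Then all $Z_i$ and these two tails belong to $M$.

Any other waiting example, whose next transition $c'$ ends at $p'$, follows $c'\,\mathrm{post}(p')$ and then its tail. The tail for the exit reserved for an inner transition $c$ with source $p$ follows $\mathrm{pre}(p)c$ and then takes that exit.

Call an inner transition $c$ from $p$ to $q$ *found* if $\mathrm{pre}(p)c\in M$. We have three facts.

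- If $q$ is branching, then $c$ is found, since $\mathrm{pre}(p)c$ is the lcp of two of the $Z_i$.
- If $q$ is thin and the tail for the exit reserved for $c$ is in $M$, then $c$ is found, since $\mathrm{pre}(p)c$ is the lcp of this tail and some $Z_i$.
- If $c$ is found, then the return paths $c'\,\mathrm{post}(p')$ from $q$ belong to $M$, and hence so do the tails of all examples waiting at $q$.

By induction along $V_0,V_1,\dots,V_j$, all tails belong to $M$. Hence all inner transitions are found. Every nonempty $\mathrm{pre}(p)$ has the form $\mathrm{pre}(p')c'$ and so belongs to $M$. Removing it from $\mathrm{pre}(p)c$ gives $c\in M$.

*Case 2: $K$ is a simple cycle or is special.* All entry states are thin. Choose an entry state $z$ with $\sigma(z)\ge1$ and two active examples $U,V$ there.

A special component consists of a nonempty *stem* ending at its branching state, and two *branches* leading from there back to the start of the stem. Let $C$ be a closed path at $z$ that traverses the simple cycle once, or each branch once and the stem twice. Let $c_*$ be its last transition, and let $C_c$ be its shortest prefix ending with $c$.

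Let $U$ follow $C$ and take the exit reserved for $c_*$. Let $V$ follow $CC$, which contains all inner paths of length two, and then its tail. Taking the lcp gives $C\in M$. The other examples return to $z$ along $C$ if they wait at $z$, and along $C_{c_i}^{-1}C$ if they wait at $r_i$. The tail for the exit reserved for $c\ne c_*$ follows $C_c$ and then takes that exit.

If such a tail is in $M$, then so is its lcp with $C$, which is $C_c$. Induction along $V_0,\dots,V_j$ therefore puts all tails in $M$. Thus $C_c\in M$ for every inner $c\ne c_*$ that enters a thin state.

Cut $C$ into *blocks* at the thin states. Each block is a single transition, except for $ab$ and $ac$ in the special case, where $a$ enters the branching state and $b,c$ leave it in this order along $C$. A block is determined by its last transition. If $c_*$ occurs only once in $C$, then the prefix ending with the first occurrence of any block belongs to $M$. Reading from left to right, we see that all blocks belong to $M$.

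Otherwise $c_*$ lies on the stem, and
$$C=v\,(ab)\,w\,c_*\,v\,(ac)\,w'\,c_*.$$
Reading from the left puts all blocks of $v(ab)w$ in $M$. Now resume reading after the prefix $C_c\in M$. Each block of $w'$ either occurs in $w$ or occurs for the first time, so it belongs to $M$. Since $C\in M$, we get $c_*\in M$, and then $C_c\in M$ gives $ac\in M$.

In the special case, finally, $a=\mathrm{lcp}(ab,ac)\in M$, and so $b,c\in M$. All paths constructed above have polynomial length. ∎

**Theorem 1.** *For a reduced SPDFST $T$, the minimum cardinality of a characteristic sample equals the minimum value of an admissible flow. Consequently, a minimum characteristic sample of any SPDFST with a nonempty language can be computed in polynomial time.*

*Proof.* The equality follows from Lemmas 4 and 6. Take one successful path through each port and multiply the resulting flow by $2m+4$. This gives an admissible flow, so the minimum is polynomially bounded.

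To compute it, form a network with one arc for each component and each port. Conditions (F1) and (F4) are lower bounds on these arcs. Condition (F3) becomes a lower bound when the exits of the thin state are routed through a common arc.

For (F2), put $d=d^-(q)$ and $o=d^+(q)$. If $o>d$, the second part follows from (F1), and the first part is imposed by a common arc. If $o\le d$, put $\mathrm{cap}(g)=d$ for a bridge $g$ leaving $q$, and $\mathrm{cap}(\triangleleft_q)=d-o+1$. Given (F1), condition (F2) is equivalent to
$$\sum_{g\text{ exit of }q}\min\{f(g),\mathrm{cap}(g)\}\ge 2d. \tag{1}$$
Clearly (1) implies (F2). Conversely, if no exit exceeds its cap, then (1) follows from (F1). If exactly one does, it follows from (F2). If two bridges do, they contribute $2d$. If a bridge and $\triangleleft_q$ do, the sum is at least $d+(d-o+1)+(o-1)=2d$.

We impose (1) by sending exactly $2d$ units to an auxiliary node, which is joined to each exit $g$ by an arc of capacity $\mathrm{cap}(g)$. The remaining flow reaches the exits directly. A minimum integral flow in a network with integral lower and upper bounds is computable in polynomial time [1], and Lemma 6 converts it into a sample. ∎

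**Corollary 1.** *Let $T$ be reduced and strongly connected, with $m\ge1$. Let $\nu$ be the sum over $q\in F$ of $d^-(q)$ if $d^+(q)=1$, and of $1$ otherwise. The minimum cardinality of a characteristic sample is $\max\{3,\nu\}$ if the component $Q$ is hard, and $\max\{2,\nu\}$ otherwise. In particular, it is $\max\{2,|F|\}$ if $d^+(q)\ge2$ for all $q$.*

For example, with one state and transitions $a_1,\dots,a_m$, where $m\ge2$, the following two examples suffice:
$$a_1\,a_1a_1^{0}\,a_2a_1\,a_3a_1\cdots a_ma_1,\qquad a_1\,a_2a_2\,a_3a_2\cdots a_ma_2,$$
where $a_1^0=\varepsilon$. Here (C1) is Lemma 5 with $X=a_1$ and $Y=a_2$, and the first example alone connects the turn graph.

## 5 Identifying SPDFST's from Random Examples

Let $T$ be strongly connected. Give each transition $a$ a probability $\pi_a>0$, with total $1$ at each state. Let $\omega_1,\dots,\omega_n$ be independent infinite random walks from $q_0$. The $i$-th example will be a successful prefix of $\omega_i$.

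Vectors are rows indexed by $Q$ and are compared coordinatewise. We write $\mathbf 1_0$ for the indicator of $q_0$, and $\mathbf 1$ for the all-ones vector. For $u\in[0,\infty)^Q$, define the matrix $P_u$ and the number $\kappa$ by
$$P_u(p,q)=\sum_{a:\,p\to q}\pi_a\,(1-\mathrm e^{-u_p\pi_a}),\qquad 
\kappa=\sup\{x\ge0\mid u(I-P_u)\ge x\mathbf 1_0\text{ for some }u\}.$$
Summing the coordinates of the inequality gives $x\le\sum_p\sum_{a\text{ leaving }p}u_p\pi_a\mathrm e^{-u_p\pi_a}$. Hence $\kappa\le m/\mathrm e$. For one state,
$$\kappa=\max_{u\ge0}\sum_a u\pi_a\,\mathrm e^{-u\pi_a}. \tag{2}$$

Informally, a walk is held up at a transition that has been seen only once, and $\kappa$ is the largest number of walks that can be held up simultaneously. Our analysis borrows three standard devices: attaching the randomness to the states [6], exposing a spreading process one step at a time [8], and Poissonizing occupancy counts [9].

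For each $a$, take an independent Poisson process of *marks* of rate $\pi_a$. Each state $p$ has a *clock* $v_p$, initially $0$. To reveal the next transition of a walk at $p$, advance $v_p$ continuously to the next mark of a transition leaving $p$, and append that transition. This gives the correct law whenever the choice of the walk depends only on the transitions already revealed.

For a clock vector $v$, let $N_a(v)$ be the number of marks of $a$ up to the clock of its source, and put
$$\Phi_q(v)=\sum_{a\text{ leaving }q}N_a(v)\;-\sum_{a\text{ entering }q,\ N_a(v)\ge2}N_a(v).$$
The mean of $\Phi(v)$ is $v(I-P_v)$. A *$\theta$-variant* of $I-P_v$ is a matrix with the same row sums, whose off-diagonal entries are those of $I-P_v$ multiplied by factors in $[1-\theta,1+\theta]$.

**Lemma 7.** *Fix $k$ and $\theta,\beta\in(0,1)$, and let $|Q|\le k$. With probability $1-O(1/m)$, for every $v$ there is a $\theta$-variant $L$ of $I-P_v$ such that $\|\Phi(v)-vL\|_\infty\le\beta m$. The implied constant depends only on $k,\theta,\beta$.*

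*Proof.* Put $\xi=\min\{\theta,\beta/(16k)\}$. Let $Z(t)$ be a nondecreasing process with $Z(0)=0$, continuous mean $\mu(t)$, and variance at most $\mu(t)$. Choose grid points at which $\mu+m=m(1+\xi/4)^j$, for $j=0,1,\dots$, adding $t=\infty$ if $\mu$ is bounded. By Chebyshev's inequality and a geometric sum, $|Z-\mu|\le(\xi/4)(\mu+m)$ at all grid points with probability $1-O(1/(\xi^3m))$. Monotonicity then gives $|Z-\mu|\le\xi(\mu+m)$ for all $t$.

For each pair $p,q$, apply this to three counts over the transitions from $p$ to $q$: the total number of marks, the number of transitions with at least one mark, and the number with at least two.

Let $H_{pq}$ count those transitions with exactly one mark, and let $A_{pq}$ count the marks on the others. Then $H_{pq}$ is within $4\xi m$ of its mean. Also, $A_{pq}$ is within $\xi\,v_pP_v(p,q)+6\xi m$ of its mean $v_pP_v(p,q)$. We have
$$\Phi_q=\sum_rH_{qr}+\sum_{r\ne q}A_{qr}-\sum_{p\ne q}A_{pq},$$
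and the mean of $\sum_rH_{qr}$ is $v_q$ times the $q$-th row sum of $I-P_v$. Absorb the relative errors of the $A_{pq}$ into $L$. The remaining error is at most $16k\xi m\le\beta m$. ∎

The probabilities $\pi_a$ may have very different orders of magnitude. The next lemma is uniform in them.

**Lemma 8.** *For every $k$ and $\gamma\in(0,1)$ there is $\theta\in(0,1)$ with the following property. Let $|Q|\le k$ and $x>0$. Suppose that $u\ge0$ satisfies*
$$uL\ge x(\mathbf 1_0-\theta\mathbf 1)$$
*for some $\theta$-variant $L$ of $I-P_u$. Consider a continuous curve in $[0,\infty)^Q$ starting at $0$, each point $v$ of which satisfies*
$$vL'\le x\big((1-\gamma)\mathbf 1_0+\theta\mathbf 1\big)$$
*for some $\theta$-variant $L'$ of $I-P_v$. Then $v_{q_0}<u_{q_0}$ along the whole curve.*

*Proof.* Consider a matrix of order at most $k$ with nonpositive off-diagonal entries and positive row sums. By the all minors matrix tree theorem [5], its determinant and cofactors are polynomials of degree at most $k$, with nonnegative coefficients, in the row sums and the absolute values of the off-diagonal entries. Hence the inverse of a $\theta$-variant is nonnegative, and it agrees entrywise with the original inverse up to a factor $\Lambda=((1+\theta)/(1-\theta))^k$ in either direction.

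View $P_u$ as a Markov chain with killing, and let $G=(I-P_u)^{-1}$ be its matrix of expected numbers of visits. Let $h(q)$ be the probability of visiting $q$ from $q_0$. Then $G(r,q)\le G(q,q)$ and $G(q_0,q)=h(q)G(q,q)$.

Put $\zeta=\gamma/(2k)$. Since $h(q_0)=1$, one of the $k$ intervals $[\zeta^{j+1},\zeta^j)$, $0\le j<k$, contains no value of $h$. For that $j$, put $\eta=\zeta^j$ and $R=\{q\mid h(q)\ge\eta\}$. Then $q_0\in R$, and $h<\zeta\eta$ outside $R$.

Let $\bar P$ agree with $P_u$ on the rows in $R$, and with the unkilled walk on the other rows. By strong connectivity this chain is killed almost surely. Put $\bar G=(I-\bar P)^{-1}$. Since $\bar P\ge P_u$, for $q\in R$ and every $r$ we have
$$G(r,q)\le G(q_0,q)/\eta,\qquad \bar G(r,q)\le\bar G(q_0,q)/\eta .$$
The two chains started at $q_0$ can be coupled to agree until the first is killed outside $R$, which has probability at most $k\zeta\eta$. Hence $\bar G(q_0,q)-G(q_0,q)\le k\zeta\,\bar G(q_0,q)$. That is,
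$$\bar G(q_0,q)\le G(q_0,q)/(1-\gamma/2)\qquad(q\in R).$$

Multiplying the hypothesis on $u$ by $L^{-1}$ gives, for $q\in R$,
$$u_q\ge xG(q_0,q)\,\big(\Lambda^{-1}-k\theta\Lambda/\eta\big). \tag{3}$$
If a point $v$ of the curve satisfies $v\le u$ on $R$, then $P_v\le\bar P$ and so $(I-P_v)^{-1}\le\bar G$. Multiplying its inequality by $L'^{-1}$ gives, for $q\in R$,
$$v_q\le xG(q_0,q)\,\frac{\Lambda(1-\gamma+k\theta/\eta)}{1-\gamma/2}. \tag{4}$$

Since $\eta\ge\zeta^k$, we can choose $\theta$, depending only on $k$ and $\gamma$, so that the last factor in (3) exceeds the last factor in (4). Then $u_q>0$ on $R$, and $v\le u$ on $R$ implies $v_q<u_q$ for all $q\in R$. By continuity, the curve never reaches $u$ in any coordinate of $R$. ∎

**Theorem 2.** *For every $k$ and $\alpha\in(0,1)$ there is $\rho>0$ such that the following hold for every strongly connected SPDFST with at most $k$ states, $m$ transitions, and all $\pi_a\in(0,\rho]$.*

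1. *If $n\le\kappa-\alpha m$, then with probability at least $1-\alpha$, no choice of successful prefixes $w_i$ of $\omega_i$ $(1\le i\le n)$ is a characteristic sample.*
2. *If $n\ge\kappa+\alpha m$, then with probability at least $1-\alpha$ there is $\ell$ such that every choice of successful prefixes $w_i$ of length at least $\ell$ that satisfies (C3) is a characteristic sample.*

*Proof.* Put $\gamma=\alpha/2$, take $\theta$ from Lemma 8, and put $\beta=\theta\alpha/3$. We take $\rho\le1/2$, so $T$ is reduced. Since $m\ge1/\rho$, for small $\rho$ the event of Lemma 7 has probability at least $1-\alpha/2$. We work on this event. Almost surely, each walk contains every finite path of $T$. For small $\rho$ we have $\alpha m\ge k$, so choices as in part 2 exist.

*Part 1.* We may assume $n\ge1$. Reveal the first transition of each walk. Then, as long as the last revealed transition of some walk has been revealed at least twice in total, extend that walk by one transition.

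Each revealed transition either begins a walk or comes after a repeated transition. Therefore $\Phi(v)\le n\mathbf 1_0$ along the continuous curve traced by the clocks.

Put $x=n+\alpha m/2$. Since $x<\kappa$, some $u$ satisfies $u(I-P_u)\ge x\mathbf 1_0$. Moreover, $n\le(1-\gamma)x$ and $\beta m\le\theta x$. By Lemmas 7 and 8, the clock of $q_0$ stays bounded. Every walk returns to $q_0$ infinitely often, so the exploration stops.

At that point the revealed part of $\omega_i$ is $s_ia_i$, where $a_i$ occurs exactly once among all revealed transitions. For any choice of prefixes $w_i$, the set
$$W=\big(\delta-\{a_1,\dots,a_n\}\big)\cup\{\,s_i^{-1}w_i\mid |w_i|>|s_i|\,\}$$
is a strict prefix set generating the sample. If the sample were characteristic, Lemma 1 would give $W=\delta$, and hence $w_i=s_ia_i$ for all $i$. Then $a_1$ would occur only once in the sample, contrary to Lemma 3.

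*Part 2.* We use a more cautious exploration. It maintains a set $O$ of *open* transitions, initially empty. The *head* of a walk is its first transition outside $O$.

In each round, reveal every walk up to and including its head. For each walk whose head is the same transition as the head of another walk, also reveal the next transition. If two walks with head $a$ continue differently, add $a$ to $O$. Stop when $O=\delta$ or when a round opens nothing. Almost surely, only finitely many transitions are revealed.

Suppose that each $w_i$ contains the revealed part of $\omega_i$. Then every open transition belongs to $M$, by induction. Indeed, the parts before the heads are products of open transitions, so the suffixes from the heads belong to $M$, and a newly opened transition is the lcp of two of them. Also, (C2) holds once $w_1$ is long enough. By Lemma 2, it remains to show that $O=\delta$ with sufficiently high probability.

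If the exploration stops with $O\ne\delta$, let $D_a$ be the number of walks with head $a$ when this number is at least two. In all other cases put $D_a=0$. Let $D=\sum_aD_a$.

For $j\ge2$, the event $D_a\ge j$ requires the first $j$ transitions revealed after a head $a$ to be equal. Each is freshly drawn when it is revealed, so this has probability at most $\rho^{j-1}$. Thus $\mathbb E D_a\le\rho+\rho/(1-\rho)\le3\rho$. By Markov's inequality, for small $\rho$ we have $D\le\beta m$ with probability at least $1-\alpha/2$.

Suppose that $D\le\beta m$ and $O\ne\delta$, and let $u$ be the final clock vector. The number of revealed transitions leaving $q$ equals $n\mathbf 1_0(q)$ plus the number of revealed occurrences entering $q$ that have a revealed successor. An occurrence of a repeated transition without a revealed successor is either one of the $D$ transitions after shared heads, or an unshared head equal to one of them. There are at most $2D$ such occurrences. Hence
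$$\Phi(u)\ge n\mathbf 1_0-2D\,\mathbf 1 .$$
Since $3\beta m\le\theta n$, Lemma 7 shows that $u$ satisfies the hypothesis of Lemma 8 with $x=n$.

Define $v^{(0)}=0$ and
$$v^{(j+1)}=(1-\gamma)n\mathbf 1_0+v^{(j)}P_{v^{(j)}}.$$
The map $v\mapsto vP_v$ is monotone, so this sequence is nondecreasing. Every $v$ on the segment from $v^{(j)}$ to $v^{(j+1)}$ satisfies
$$v(I-P_v)\le v^{(j+1)}-v^{(j)}P_{v^{(j)}}=(1-\gamma)n\mathbf 1_0 .$$
By Lemma 8, $v^{(j)}_{q_0}$ is bounded. If $v^{(j)}_p\to\infty$ and a transition leads from $p$ to $q$, then $v^{(j)}_q\to\infty$. Strong connectivity therefore bounds all coordinates.

The limit $v$ satisfies $v(I-P_v)=(1-\gamma)n\mathbf 1_0$, so $\kappa\ge(1-\gamma)n$. On the other hand, $\kappa+\alpha m<2m$ gives
$$(1-\gamma)n\ge(1-\alpha/2)(\kappa+\alpha m)>\kappa,$$
a contradiction. Hence $O=\delta$ with probability at least $1-\alpha$. ∎

For one state and uniform probabilities, (2) gives $\kappa=m/\mathrm e$, so the general upper bound is attained. For one state and Zipf probabilities $\pi_{a_i}\propto1/i$, the sum in (2) is a Riemann sum, and
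$$\frac{\kappa}{m}\longrightarrow\max_{c>0}\;c\int_c^\infty\frac{\mathrm e^{-y}}{y}\,dy\approx0.28 .$$
In both cases Theorem 2 applies as $m\to\infty$, while by Corollary 1 two chosen examples suffice.
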